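# Testing the parametric form of the conditional variance beyond the parametric rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate $n^{-1/2}$ is usually regarded as the best that a check of a parametric variance function can achieve. We show that it can be beaten when the error density is singular in two places, as it is for uniform, truncated normal and many beta errors. This holds in every dimension, for an unknown mean of any positive Hölder smoothness, and for an unknown error law. A single formula gives the rate for alternatives in a fixed direction, for uniform separation over Hölder classes, and for estimating the variance function up to scale. Our test attains this rate, up to an arbitrarily small power of $n$, without knowing the positions or orders of the singularities. It is valid for every error law with bounded variance. We prove that the exponent is optimal in a range that contains all densities of bounded variation in our classes.

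## 1. Introduction

Weighted least squares, prediction and calibration all depend on a model for the variance of the response. Such models are usually checked within the regression
$$
Y=m(X)+\sigma(X)\varepsilon, \tag{1.1}
$$
where $X\in\mathbb R^p$, the centred error $\varepsilon$ is independent of $X$, and both $m$ and the law of $\varepsilon$ are unknown. Given $n$ independent observations, how small a departure of $\sigma$ from a parametric family can be detected?

Kernel tests, such as that of Wang and Zhou (2007), detect departures at a rate that deteriorates with $p$. The empirical process tests of Dette, Neumeyer and Van Keilegom (2007) and Koul and Song (2010) reach $n^{-1/2}$. See Chown and Müller (2018) and Feng and Song (2026) for the hypothesis of constant variance. Hu, Li and Tan (2022) used the independence in (1.1) directly, through the distance covariance between covariates and standardized residuals. They obtain the rate $n^{-1/2}$ when $m$ has more than $p$ derivatives, and describe this rate as the fastest possible. That is so when the error law has finite Fisher information for scale. Model (1.1) itself imposes no such condition.

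A second line of work measures the cost of the unknown mean. It includes Hall and Carroll (1989), Wang et al. (2008), Shen et al. (2020), Kotekal and Kundu (2023), and Aronow and Lopatto (2026). Their rates concern Gaussian errors or the worst case over a moment class, and none is faster than $n^{-1/2}$.

Singular densities give faster rates in parametric models (Ibragimov and Has'minskii, 1981). They also do so for the regression function; see Hall and Van Keilegom (2009), Müller and Wefelmeyer (2010), and Jirak, Meister and Reiß (2014). Kao, Xu and Zhang (2024) and Compton and Valiant (2025) studied a location parameter under an unknown irregular law. The latter showed that ignorance of the law can cost a power of $n$.

The work closest to ours is Reiß and Selk (2017). They estimate linear functionals of a univariate boundary of smoothness $s\le1$ at the optimal rate $n^{-(2s+1)/(2s+2)}$, which goes back to Korostelev and Tsybakov (1993). In their regression model the error density has a jump of known height, and $s>1/2$ unless the errors are exponential.

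To our knowledge the corresponding question for the variance function has remained open. Suppose that the error density has singularities of orders $\gamma_1\le\gamma_2<2$ in two separate regions, carried by sets of dimension at most $\nu\in[0,1]$. A jump has order $1$ and dimension $0$. Let $m$ have smoothness $s>0$. Put $\lambda=0$ for alternatives in a fixed direction, and $\lambda=p/\beta$ for variance functions of smoothness $\beta$. The rate is
$$
\boxed{\;r_n=n^{-\frac{2+\kappa}{(2+\lambda)(\gamma_2+\kappa)}},\qquad
\kappa=\max\Big\{\lambda,\ \nu,\ \frac ps-(\gamma_2-\gamma_1)\Big\}.\;} \tag{1.2}
$$
The three terms in $\kappa$ are the costs of the alternative, the unknown error law and the unknown mean. We attain $r_n$ up to an arbitrarily small power of $n$, and we show that its exponent is optimal when $\gamma_1+\gamma_2\ge2$. For $\lambda=0$, the rate is polynomially faster than $n^{-1/2}$ for all $p$ and $s$.

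The main difficulty is that the error in the fitted mean can be polynomially larger than the signal. We therefore learn a score that responds to scale and is insensitive to location up to a high order. Learning a smoothed score goes back to Stone (1975); see also Gupta, Lee and Price (2023). Higher-order insensitivity was developed by Waterman and Lindsay (1996), Mackey, Syrgkanis and Zadik (2018), and Bonhomme, Jochmans and Weidner (2026). Jin, Mackey and Syrgkanis (2025) calibrate polynomial scores of this kind on estimated residuals.

Here such scores must exist, and be learnable, at a shrinking resolution. We deduce this from the Hellinger modulus of the density alone. The lower bounds come from one coupling that handles both nuisance functions.

Section 2 constructs the test, Section 3 states the results, and Section 4 gives examples. Section 5 discusses the limitations. The proofs are in the Appendix.

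## 2. Test statistic construction

Let $\mathcal M=\{\sigma_\theta:\theta\in\Theta\subset\mathbb R^d\}$ be a family of positive functions. The null hypothesis is
$$
H_0:\ \sigma=c\,\sigma_\theta\quad\text{for some }\theta\in\Theta,\ c>0 .
$$
This is the hypothesis examined by a test of independence between covariates and standardized residuals. A constant factor can be moved between $\sigma$ and $\varepsilon$, so we do not fix the variance of $\varepsilon$. With $\operatorname{osc}g=\sup g-\inf g$, set
$$
D(\sigma,\sigma')=\operatorname{osc}\log(\sigma/\sigma'),\qquad D(\sigma,\mathcal M)=\inf_\theta D(\sigma,\sigma_\theta).
$$

The idea is to compare the displacements of two singularities of the residual density. An error in the mean moves them together, whereas an error in the scale changes their distance.

The test uses the constants $s$ and $L$ of Section 3 and a number $0<\eta<1/(30+7p/s)$. Set
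$$
h_j=n^{-j\eta},\qquad \ell=\log^2n,\qquad k=\lceil2/\eta\rceil,\qquad N=\lceil\eta^{-2}\rceil,\qquad B=7L^4 .
$$
Split the sample into equal blocks, whose number depends only on $\eta$. Each successive operation below uses a fresh block. Operations that differ only in $\theta$, or in the level $V$ defined below, share a block. We write $P_n$ for the average over the current block.

A *fit of order $s$ and precision $e$* is the least squares fit by polynomials of degree $\lceil s\rceil-1$ on each dyadic subcube of $[0,1]^p$ of side $b$. Here $b$ is the largest power of $1/2$ with $b^s\le e$.

**Scores.** Given functions $\hat m,\hat\sigma$ and a resolution $h=h_j$, let $R=\{Y-\hat m(X)\}/\hat\sigma(X)$. For $z\in\mathbb Z$, put $I_z=[zh,(z+1)h)$ and $I_z^+=I_{z-1}\cup I_z\cup I_{z+1}$. For $\psi\in C^{k+1}(\mathbb R)$ supported in $[-B,B]$, define
$$
\psi_z^*=\max_{0\le l\le k+1}h^l\sup_{I_z}|\psi^{(l)}|,\qquad
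\hat\pi_z=P_n(R\in I_z^+)+\frac\ell n,\qquad
\hat M_{il}\psi=h^lP_n\{R^i\psi^{(l)}(R)\},
$$
and let $\hat{\mathbf M}\psi=(\hat M_{11}\psi,\hat M_{01}\psi,\dots,\hat M_{0k}\psi)^\top$. The first coordinate measures sensitivity to scale. The others measure sensitivity to location.

A *level* is a power $V$ of $1/2$ in $[n^{4\eta-1},1]$. Let $\Psi(V)$ be the convex set of functions $\psi$ satisfying
$$
\begin{gathered}
\max_z\psi_z^*\le1,\qquad \sum_z\psi_z^{*2}\hat\pi_z\le V,\qquad \sum_z\psi_z^*\sqrt{\hat\pi_z}\le Vn^{1/2-2\eta},\\
|\hat M_{il}\psi|\le V\quad(1\le l\le k,\ 0\le i\le l).
\end{gathered}\tag{2.1}
$$

- A *location score* at level $V$ is a function $\psi\in\Psi(V)$ with $\hat M_{01}\psi\ge V/\ell$.
- To obtain a *scale score*, look for $\psi_0,\dots,\psi_k\in\Psi(V)$ such that the matrix $(\hat{\mathbf M}\psi_0,\dots,\hat{\mathbf M}\psi_k)$ has smallest singular value at least $V/\ell$. Let $\tilde{\mathbf M}$ be $\hat{\mathbf M}$ recomputed on a fresh block. The scale score is the linear combination $\psi$ of these functions with $\tilde{\mathbf M}\psi=(V/\ell,0,\dots,0)^\top$. If either operation fails, the level has no scale score.

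For measurability, we take the first qualifying choice from a fixed countable set that is dense in the $C^{k+1}$ norm.

**The test.** On a fresh block, let $\bar\psi_Q$ be the average of $\psi(R)$ over the observations with $X\in Q$. Put
$$
S(\psi,w)=\max|\bar\psi_Q-\bar\psi_{Q'}|,
$$
where the maximum is over dyadic cubes $Q,Q'$ of volume $w$ that contain observations. A candidate $\theta$ is examined as follows, with $\hat\sigma=\sigma_\theta$ throughout.

*Step 0.* Let $\hat m$ be the fit of order $s$ and precision $h_7$ to $Y1\{|Y|\le n^{7\eta}\}$. With $\psi(y)=\min(|y|,n^{7\eta})$, reject $\theta$ if $S(\psi,w)>h_6$ for some $w\ge n^{29\eta-1}$.

*Step $j=1,\dots,N$.* Use the resolution $h=h_j$.

(a) For each level $V$ that has a scale score $\psi$, reject $\theta$ if
$$
S(\psi,w)>\ell\sqrt{V/(nw)}\quad\text{for some }w\ge\ell/(nV).
$$

(b) If some level with $nVh_{j+5}^{p/s}\ge n^{10\eta}$ has a location score $\psi$, replace $\hat m$ by the fit of order $s$ and precision $h_{j+5}$ to
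$$
\tilde Y=\hat m(X)+h\,\hat\sigma(X)\frac{\psi(R)-\hat M_{00}\psi}{\hat M_{01}\psi}. \tag{2.2}
$$
Otherwise stop.

Let $\Theta_n\subset\Theta$ be a minimal net of mesh $h_{N+5}/n$. The test rejects $H_0$ if it rejects every $\theta\in\Theta_n$.

## 3. Main results

### 3.1 Asymptotic properties of the test

Let $\|\cdot\|_s$ be the Hölder norm on $[0,1]^p$. It controls the derivatives of order at most $\lceil s\rceil-1$, and the Hölder constants of the highest ones with exponent $s-\lceil s\rceil+1$. Fix $L\ge2$.

**Assumption 1.** $X$ takes values in $[0,1]^p$ and has a density between $1/L$ and $L$. Moreover $\|m\|_s\le L$, $1/L\le\sigma\le L$, $E\varepsilon=0$ and $E\varepsilon^2\le L$.

**Assumption 2.** $\Theta$ is compact, $1/L\le\sigma_\theta\le L$, $\|\sigma_\theta\|_s\le L$, and $\|\log\sigma_\theta-\log\sigma_{\theta'}\|_\infty\le L\|\theta-\theta'\|$.

Validity requires nothing more. In particular, $\varepsilon$ need not have a density.

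**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold. Under $H_0$, the rejection probability tends to zero faster than every power of $1/n$, uniformly over these assumptions.*

The test can therefore be combined with another one, such as the bootstrap test of Hu, Li and Tan (2022), by rejecting when either rejects. This does not change the asymptotic level of the other test.

Power is governed by the next condition, in which $0<\gamma_1\le\gamma_2<2$ and $0\le\nu\le1$.

**Assumption 3.** The error has a density $f$. There are intervals $J_1,J_2\subset[-L,L]$, at distance at least $1/L$, such that the following hold for $i=1,2$ and $0<h\le1/L$.

(a) On the $1/L$-neighbourhood $J_i^+$ of $J_i$,
$$
\int_{J_i^+}\big\{\sqrt{f(y+h)}-\sqrt{f(y)}\big\}^2dy\le Lh^{\gamma_i}.
$$

(b) There is a set $S\subset J_i$, covered by at most $Lh^{-\nu}$ intervals of length $h$, such that
$$
\int_S\big\{\sqrt{f(y+h)}-\sqrt{f(y)}\big\}^2dy\ge h^{\gamma_i}/L .
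$$

The set $S$ may depend on $h$. No symmetry, shape or support condition is imposed. When $\nu=1$ the density may be rough everywhere.

We consider two kinds of alternatives. The first has a fixed direction, unknown to the test:
$$
H_{1n}:\quad\sigma=\sigma_{\theta_0}\exp(\delta_nv),\qquad\delta_n\to0 .
$$
In this case we put $\lambda=0$ and make the following assumption.

**Assumption 4.** The function $v$ is continuous. The map $\theta\mapsto\log\sigma_\theta$ is differentiable at $\theta_0$ in the supremum norm. Its $d$ partial derivatives, the constant $1$ and $v$ are linearly independent. Also $D(\sigma_\theta,\sigma_{\theta_0})>0$ for $\theta\ne\theta_0$.

The second kind is a whole Hölder class:
$$
H_{1n}^\beta:\quad\|\log\sigma\|_\beta\le L,\qquad D(\sigma,\mathcal M)\ge\delta_n .
$$
In this case we put $\lambda=p/\beta$ and assume $\|\log\sigma_\theta\|_\beta\le L$ for all $\theta$.

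**Theorem 3.2.** *Suppose that Assumptions 1–3 hold. There are $A,\eta_0>0$, depending only on $(p,s,\lambda,\gamma_1,\gamma_2,\nu)$, with the following property. If $\eta\le\eta_0$ and $\delta_n\ge r_nn^{A\eta}$, then the power against $H_{1n}$, respectively $H_{1n}^\beta$, tends to one. The convergence is uniform in the design, the mean and the error law, and under $H_{1n}^\beta$ also in $\sigma$.*

The construction of the test does not use $\gamma_1,\gamma_2,\nu,\beta$ or the intervals $J_i$.

### 3.2 Estimation of the variance function

The same scores estimate $\sigma$ up to a constant factor, which is all that weighted least squares needs. Here the indices of the class are taken as known.

**Theorem 3.3.** *Let $\lambda=p/\beta$. For every $a>0$ there is an estimator $\hat\sigma$ such that*
$$
P\{D(\hat\sigma,\sigma)\le r_nn^{a}\}\to1,
$$
*uniformly under Assumptions 1 and 3 and the condition $\|\log\sigma\|_\beta\le L$.*

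### 3.3 Optimality

Call a centred law *of beta type* if its density is
$$
f(y)=(y-y_1)^{\gamma_1-1}(y_2-y)^{\gamma_2-1}g(y)\,1\{y_1<y<y_2\},
$$
with $g$ positive and Lipschitz on $[y_1,y_2]$. Such a law satisfies Assumption 3 with $\nu=0$ and a large enough $L$; this is checked in the Appendix.

**Theorem 3.4.** *Suppose that $\gamma_1+\gamma_2\ge2$ and $\delta_n=o(r_n/\sqrt{\log n})$. Fix the design density, the family $\mathcal M$ and, for $H_{1n}$, the direction $v$. Let $L$ be sufficiently large, and take worst cases over Assumptions 1 and 3.*

*(1) For every sequence of tests of $H_0$ against $H_{1n}$, or against $H_{1n}^\beta$, the sum of the two worst-case error probabilities has lower limit at least one.*

*(2) In the setting of Theorem 3.3, every estimator satisfies $\liminf_n\sup P\{D(\hat\sigma,\sigma)>\delta_n\}\ge1/2$.*

*(3) With $\nu=0$, both statements remain true when the error law is any fixed, known law of beta type. If $\gamma_1<\gamma_2$, we assume here that $\|v\|_s<\infty$, respectively $\beta\ge s$.*

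If $f$ has bounded variation, the integrals in Assumption 3 are at most $\int|f(y+h)-f(y)|\,dy=O(h)$. Then $\gamma_1\ge1$, and the condition $\gamma_1+\gamma_2\ge2$ holds automatically.

## 4. Examples

For alternatives in a smooth fixed direction, the optimal rate is $n^{-\alpha+o(1)}$, with $\alpha$ as follows.

| Errors | $(\gamma_1,\gamma_2,\nu)$ | $\alpha$ |
|---|---|---|
| Uniform or truncated normal | $(1,1,0)$ | $\frac{2s+p}{2s+2p}$ |
| Semicircle | $(\frac32,\frac32,0)$ | $\frac{2s+p}{3s+2p}$ |
| Beta$(1,\frac32)$ | $(1,\frac32,0)$ | $\min\{\frac23,\frac{3s+2p}{4s+4p}\}$ |
| Unknown law with an unrestricted singular set | $(1,1,1)$ | $\min\{\frac34,\frac{2s+p}{2s+2p}\}$ |

In the third row the stronger singularity locates the mean so well that, for $s\ge2p$, not knowing the mean does not affect the exponent. In the last row the exponent stays at $3/4$ however smooth the mean is. This is the cost of the unknown error law.

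For estimation under uniform errors, the optimal exponent is
$$
\frac{\beta}{\beta+p}\quad\text{if }s\ge\beta,\qquad\qquad
\frac{\beta}{2\beta+p}\cdot\frac{2s+p}{s+p}\quad\text{if }s<\beta .
$$
Thus the mean matters exactly when it is rougher than the variance function. Even so, the exponent always exceeds the classical value $\beta/(2\beta+p)$. In the setting of Wang et al. (2008), by contrast, the mean matters only when it is very rough, and it can then make the rate arbitrarily slow.

One singularity does not suffice. Let $\varepsilon+1$ be standard exponential and let $v$ be smooth. The pairs $(m,\sigma)=(0,1)$ and $(e^{\delta v}-1,e^{\delta v})$ give conditionally exponential responses with the same endpoint. Their squared Hellinger distance is $O(\delta^2)$, so no test detects $\delta=o(n^{-1/2})$.

## 5. Discussion

The parametric rate is not a limit imposed by model (1.1). Two singularities of the error density give a faster rate, and no finite dimension or positive smoothness of the mean removes the gain.

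Our results determine exponents, and leave logarithmic factors and constants open. For $\gamma_1+\gamma_2<2$ the upper bounds hold, but we do not claim that they are optimal. The test needs $s$ and $L$. Its sample splitting and thresholds were chosen for the proofs, and we have not studied its finite-sample performance.

## Appendix

Constants $c,C>0$ may depend on all fixed quantities, including $\eta$, and $n$ is large. *With high probability* (w.h.p.) means with failure probability smaller than every power of $1/n$, uniformly under the assumptions. Polynomially many such events can be intersected. This covers all levels, cubes and points of $\Theta_n$. When analysing a block, we condition on the earlier ones.

We use three standard facts. In the first two, $V\le1$.

**(F1)** Suppose that $|Z-E(Z\mid X)|\le H$ and $\operatorname{Var}(Z\mid X)\le H^2V$. Suppose also that $E(Z\mid X=\cdot)$ is uniformly within $e'$ of a function $g$ with $\|g-g(0)\|_s\le C$. If $nVe^{p/s}\ge\ell$, then w.h.p. the fit to $Z$ of order $s$ and precision $e$ is uniformly within
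$$
C\Big\{e+e'+H\sqrt{V\ell/(ne^{p/s})}\Big\}
$$
of $g$.

Indeed, by Bernstein's inequality each cube contains of order $nb^p$ points, and the normalized Gram matrix of the rescaled monomials is well conditioned. The fit therefore reproduces polynomials and is a bounded operator in the supremum norm. Bernstein's inequality also bounds the noise in each coefficient.

**(F2)** Suppose that $|\psi|\le H$ and $E\{\psi^2(R)\mid X\}\le H^2V$, and put $g(x)=E\{\psi(R)\mid X=x\}$. W.h.p., for every dyadic cube $Q$ of volume $w\ge\ell/(nV)$, the average $\bar\psi_Q$ is within $CH\sqrt{V\ell/(nw)}$ of $[\inf_Qg,\sup_Qg]$. This again follows from Bernstein's inequality.

**(F3)** W.h.p., for all intervals $I$, with $P$ the law of $R$,
$$
|P_n(I)-P(I)|\le C\Big\{\sqrt{\ell\min\{P_n(I),P(I)\}/n}+\ell/n\Big\}.
$$
This follows from the relative deviation inequality of Vapnik and Chervonenkis; see Boucheron, Bousquet and Lugosi (2005, Theorem 5.1).

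Write $t=\log(\sigma/\hat\sigma)$ and $\delta=\operatorname{osc}t$. Call $(\hat m,\hat\sigma)$ *$j$-accurate* if $1/(3L^2)\le\hat\sigma\le L$ and, for some constant $|c_0|\le1$,
$$
\delta\le h_{j+4},\qquad\|m-\hat m-c_0\sigma\|_\infty\le h_{j+3}.
$$
For such a pair put $c_1=\sup e^t$, $\tau=e^t/c_1-1$ and $u=(m-\hat m-c_0\sigma)/\hat\sigma$. Then
$$
R=\zeta+\tau(X)\zeta+u(X),\qquad\zeta=c_1(\varepsilon+c_0),\qquad|\tau|\le\delta,\quad|u|\le Ch_{j+3}, \tag{A.1}
$$
and $\zeta$ is independent of $X$.

The first lemma shows that any score found by the procedure works, whatever the error law.

**Lemma A.1.** *Suppose that Assumption 1 holds, the pair is $j$-accurate, and $h=h_j$. W.h.p. the following hold for the scores selected at every level $V$, uniformly in $x$.*

*(i) Both kinds of score satisfy $|\psi|\le C$ and $E\{\psi^2(R)\mid X=x\}\le CV$.*

*(ii) For a location score there is a constant $\tilde c_0=c_0+o(1)$ such that*
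$$
E(\tilde Y\mid X=x)=m(x)-\tilde c_0\sigma(x)+O(\ell\delta+\ell^2h_{j+5}).
$$

*(iii) For a scale score,*
$$
E\{\psi(R)\mid X=x\}=\text{const}+\frac V{\ell h}\big\{t(x)+O(\ell^2h_2\delta)\big\}+O\big(\sqrt{V\ell/n}\big).
$$

**Proof.** *Sampling errors.* Let $\pi_z=P(R\in I_z^+)$, and let $M_{il}$ and $\mathbf M$ be the population versions of $\hat M_{il}$ and $\hat{\mathbf M}$. By (F3), $\hat\pi_z\asymp\pi_z+\ell/n$, and every interval $I\subset I_z$ satisfies $|P_n(I)-P(I)|\le C\sqrt{\ell\hat\pi_z/n}$.

For $0\le i\le l\le k$, the function $h^ly^i\psi^{(l)}(y)$ has supremum and variation at most $C\psi_z^*$ on $I_z$. Integration by parts on each cell gives, simultaneously for all $\psi$,
$$
|\hat M_{il}\psi-M_{il}\psi|\le C\sqrt{\ell/n}\sum_z\psi_z^*\sqrt{\hat\pi_z}. \tag{A.2}
$$
On $\Psi(V)$ the right side is $O(\ell h_2V)$.

Suppose that $I_z$ meets $[-B,B]$ and that the residual (A.1) lies in $I_z$. Changing $X$ with $\zeta$ fixed moves it by less than $h$. Hence $P(R\in I_z\mid X=x)\le\pi_z$, which proves (i) for members of $\Psi(V)$.

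For the selected functions $\psi_0,\dots,\psi_k$, Bernstein's inequality gives $\|(\tilde{\mathbf M}-\mathbf M)\psi_l\|\le C\sqrt{V\ell/n}$. This is $O(\ell h_2V)$ because $V\ge n^{4\eta-1}$. Together with (A.2), it shows that the recomputed matrix has smallest singular value at least $V/(2\ell)$. The scale score thus has bounded coefficients, and lies in $C\Psi(V)$. This proves (i), and also gives
$$
\mathbf M\psi=(V/\ell,0,\dots,0)^\top+O\big(\sqrt{V\ell/n}\big). \tag{A.3}
$$
Both kinds of score satisfy $|M_{il}\psi|\le CV$ for $1\le l\le k$ and $0\le i\le l$.

*From residuals to errors.* For these indices, define
$$
\mu_{il}=h_{j+1}^lE\{\zeta^i\psi^{(l)}(\zeta)\},\qquad\mu^*=\max_{i,l}|\mu_{il}|,\qquad\mu_0^*=\max_l|\mu_{0l}|.
$$
Expand $\psi^{(l)}(R)$ about $\zeta$, up to the derivative $\psi^{(k)}$. Only $|\zeta|\le B+1$ contributes. The remainder in $h_{j+1}^lR^i\psi^{(l)}(R)$ is $O\{(h_{j+1}/h)^{k+1}\}=O(n^{-2})$. The term of order $a$ is $h_{j+1}^{l+a}\psi^{(l+a)}(\zeta)$ multiplied by
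$$
\frac{R^i}{a!}\Big(\frac{u+\tau\zeta}{h_{j+1}}\Big)^a .
$$
This factor is a polynomial in $\zeta$ of degree at most $l+a$, with coefficients depending on $X$ only. Apart from the term $\zeta^i$ at $a=0$, all its coefficients are $O(h_2)$. When $i=0$, each term containing $\zeta$ has a coefficient of order $\delta/h_{j+1}$. By independence,
$$
\begin{aligned}
h_1^lM_{il}\psi&=\mu_{il}+O(h_2\mu^*+n^{-2}),\\
h_1^lM_{0l}\psi&=\mu_{0l}+O(h_2\mu_0^*+\delta\mu^*/h_{j+1}+n^{-2}).
\end{aligned}
$$
Take maxima and absorb the terms with the factor $h_2=o(1)$. This yields
$$
\mu^*\le Ch_1V,\qquad
\mu_0^*\le C\Big(\max_l|M_{0l}\psi|+\frac{V\delta}h+n^{-2}\Big),\qquad
\frac{\mu_{i1}}{h_{j+1}}=\frac{M_{i1}\psi+O(h_2V)}h . \tag{A.4}
$$
The same expansion at a fixed $x$ gives, for $g(x)=E\{\psi(R)\mid X=x\}$,
$$
g(x)=E\psi(\zeta)+\sum_{l=1}^k\sum_{i=0}^l\frac{u(x)^{l-i}\tau(x)^i}{i!\,(l-i)!\,h_{j+1}^l}\,\mu_{il}+O(n^{-2}). \tag{A.5}
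$$

*Location scores.* The terms of (A.5) containing $\tau$ are $O(V\delta/h)$. The other terms with $l\ge2$ are $O(h_2^2h_1V)=O(Vh_{j+5}/h)$. By (A.2) and (A.4),
$$
g(x)=E\psi(\zeta)+u(x)\hat M_{01}\psi/h+O\{(V/h)(\delta+\ell h_{j+5})\}.
$$
Also $\hat M_{00}\psi=Eg(X)+O(\ell h_2V)$ and $\hat M_{01}\psi\ge V/\ell$. Thus, for a constant $c'=o(1)$,
$$
E(\tilde Y\mid X=\cdot)=\hat m+\hat\sigma(u+c')+O(\ell\delta+\ell^2h_{j+5}).
$$
Since $\hat m+\hat\sigma u=m-c_0\sigma$ and $\hat\sigma=\sigma/c_1+O(\delta)$, this proves (ii).

*Scale scores.* By (A.3) and (A.4), the terms of (A.5) with $i=0$ are
$$
O(h_2\mu_0^*)=O\big(\sqrt{V\ell/n}+h_2V\delta/h\big).
$$
The terms with $i\ge1$ and $l\ge2$ are $O(h_2V\delta/h)$. The remaining term is $\tau(x)\{V/\ell+O(\ell h_2V)\}/h$. Finally $\tau=t-\log c_1+O(\delta^2)$ and $\delta\le h_2$. This proves (iii). $\Box$

We record a consequence.

**(U)** *Suppose that the pair is $j$-accurate, $\delta\le h_{j+5}$, and one of $\|\sigma\|_s$, $\|\hat\sigma\|_s$ is at most $C$. If Step $j$(b) updates $\hat m$, then w.h.p. the new pair is $(j+1)$-accurate.*

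Indeed, $m-\tilde c_0\sigma$ is within $O(\delta)$ of a function of bounded Hölder norm. Apply (F1) with $H=C\ell h/V$ and $e=h_{j+5}$. Since $nVe^{p/s}\ge n^{10\eta}$, the new fit is within $C\ell^2h_{j+5}\le h_{j+4}$ of $m-\tilde c_0\sigma$. In all our applications $c_0$ starts at zero and is changed at most $N$ times, so it remains $o(1)$.

The second lemma shows that scores exist under Assumption 3.

**Lemma A.2.** *Suppose that Assumptions 1 and 3 hold, the pair is $j$-accurate, and $h=h_j$ satisfies $nh^{\gamma_2+\nu}\ge n^{5\eta}$. W.h.p. there is a location score at the level in $[h^{\gamma_1},2h^{\gamma_1})$, and a scale score at the level in $[h^{\gamma_2},2h^{\gamma_2})$.*

**Proof.** The law of $\zeta$ satisfies Assumption 3 with a different constant. In this proof $f$ and $J_i$ refer to $\zeta$. These intervals lie in $[-B+1,B-1]$.

*Step 1: a function with a nonpolynomial response to shifts.* Fix one of the two intervals, and let $\gamma$ be its index. For a small $\omega>0$, take the set $S$ of Assumption 3(b) at the shift $\omega$. Put $f_x(y)=f(y+\omega x)$ and $q_x=\sqrt{f_x}$. With $0/0=0$, define
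$$
\chi=1_S\frac{q_1-q_0}{q_1+q_0},\qquad
G_1(x)=\omega^{-\gamma}\int\chi(f_x-f_0),\qquad
G_2(x)=\omega^{-\gamma}\int\chi^2f_x .
$$
Then $|\chi|\le1$, $G_1(0)=0$, $G_1(1)\ge c$ and $G_2(0)\le C$.

For $|x|,|x'|\le c/\omega$, Assumption 3(a) gives $\int_S(q_x-q_{x'})^2\le C\omega^\gamma|x-x'|^\gamma$. The triangle and Cauchy–Schwarz inequalities then yield
$$
\begin{gathered}
\big|\sqrt{G_2(x)}-\sqrt{G_2(x')}\big|\le C|x-x'|^{\gamma/2},\\
|G_1(x)-G_1(x')|\le\omega^{-\gamma}\!\int|\chi||f_x-f_{x'}|\le C\big\{\sqrt{G_2(x)}+\sqrt{G_2(x')}\big\}|x-x'|^{\gamma/2}.
\end{gathered}\tag{A.6}
$$

We claim that there are a finite set $\mathcal D\subset C_c^\infty(\mathbb R)$ and $c>0$ such that, for all small $\omega$, all laws in the class and all $2\le l\le k$,
$$
\max_{\Phi\in\mathcal D}\ \max_{\iota=1,2}\Big|\int\Phi^{(l)}G_\iota\Big|\ge c. \tag{A.7}
$$
Choose a sequence $\Phi_1,\Phi_2,\dots$ containing a $C^k$-dense subset of $C_c^\infty(-a,a)$ for each integer $a$. If the claim fails, then for some $l$ there is a sequence of laws, with $\omega\to0$, along which $\int\Phi_a^{(l)}G_\iota\to0$ for all $a$ and $\iota$.

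By (A.6) and the Arzelà–Ascoli theorem, a subsequence of $(G_1,G_2)$ converges locally uniformly. Both limits have zero $l$th distributional derivative, so they are polynomials. The limit of $G_2$ is nonnegative and grows at most like $|x|^\gamma$. Since $\gamma<2$, it is constant. By (A.6), the limit of $G_1$ then grows at most like $|x|^{\gamma/2}$, so it is constant too. This contradicts $G_1(1)-G_1(0)\ge c$, and proves (A.7).

*Step 2: smoothing.* For a fixed $\Phi\in C_c^\infty$ and $\iota\in\{1,2\}$, let $\varphi(y)=\int\chi^\iota(y-\omega x)\Phi(x)\,dx$. For fixed $i\ge0$ and $l\ge1$,
$$
\begin{aligned}
\omega^lE\{\zeta^i\varphi^{(l)}(\zeta)\}
&=\int\Phi^{(l)}(x)\int(y+\omega x)^i\chi^\iota f_x\,dy\,dx\\
&=\int\Phi^{(l)}(x)\int y^i\chi^\iota(f_x-f_0)\,dy\,dx+O(\omega^{1+\gamma/2})=O(\omega^\gamma).
\end{aligned}\tag{A.8}
$$
Here we used $\int\Phi^{(l)}=0$, (A.6), and the bound $\int|\chi|f_x\le C\omega^{\gamma/2}$ for bounded $x$.

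For $i=0$ the left side equals $\omega^\gamma\int\Phi^{(l)}G_\iota$. Thus, for each $2\le l\le k$, (A.7) provides a *function of order $l$*, meaning a $\varphi$ of this form with $|\omega^lE\varphi^{(l)}(\zeta)|\ge c\omega^\gamma$.

To obtain a *function of order one*, take $\iota=1$ and $\Phi'=\phi(\cdot-1)-\phi$, where $\phi$ is a smooth probability density on $[-x_0,x_0]$. By (A.6) and (A.8), for $i=0,1$,
$$
\omega E\{\zeta^i\varphi'(\zeta)\}=\int_Sy^i(q_1-q_0)^2dy+O\big(x_0^{\gamma/2}\omega^\gamma+\omega^{1+\gamma/2}\big),
$$
with constants independent of $x_0\le1$. Fix $x_0$ small. Then $\omega E\varphi'(\zeta)\ge c\omega^\gamma$. Moreover, the ratio $E\{\zeta\varphi'(\zeta)\}/E\varphi'(\zeta)$ lies within $\operatorname{dist}(J_1,J_2)/3$ of the chosen interval.

*Step 3: a nonsingular system.* Let $\Lambda$ be a large constant, and choose the following functions.

- $\varphi_0$ is the function of order one for $J_2$ at $\omega=h$.
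- $\varphi_1$ is the function of order one for $J_1$ at $\omega=h$, multiplied by $h^{\gamma_2-\gamma_1}$.
- For $2\le l\le k$, $\varphi_l$ is the function of order $l$ for $J_2$ at $\omega=h\Lambda^{1-l}$, multiplied by $(h/\omega)^{\gamma_2}$.

Let $\mathbf M^0$ be $\mathbf M$ with $\zeta$ in place of $R$. Set $\Gamma=h^{-\gamma_2}(\mathbf M^0\varphi_0,\dots,\mathbf M^0\varphi_k)$, with rows and columns indexed by $0,\dots,k$, and write $\bar l=\max(l,1)$. By Step 2, with constants independent of $\Lambda$,
$$
|\Gamma_{al}|\le C\Lambda^{\bar a(\bar l-1)},\qquad
|\Gamma_{ll}|\ge c\Lambda^{l(l-1)}\ \ (l\ge2),\qquad
|\Gamma_{00}\Gamma_{11}-\Gamma_{01}\Gamma_{10}|\ge c.
$$
The last bound uses the separation of $J_1$ and $J_2$.

For every permutation $\varsigma$,
$$
\sum_l\overline{\varsigma(l)}\,\bar l=\sum_l\bar l^2-\tfrac12\sum_l\{\overline{\varsigma(l)}-\bar l\}^2 .
$$
In $\det\Gamma$, the identity and the transposition $(0\,1)$ together contribute at least $c\Lambda^{\sum l(l-1)}$ in absolute value. By the display, every other permutation contributes at most $C\Lambda^{\sum l(l-1)-1}$. Fix $\Lambda$ so large that the first contribution dominates. Then $\Gamma$ has bounded entries and its determinant is bounded away from zero. Its smallest singular value is therefore at least $c$.

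*Step 4: the empirical constraints.* Let $V\in[h^{\gamma_2},2h^{\gamma_2})$, and let $\varphi$ be one of the $\varphi_l$. For each fixed $a$ we have $h^a\|\varphi^{(a)}\|_\infty\le C$. The support of $\varphi$ meets at most $Ch^{-\nu}$ cells.

Before multiplication by the factors of Step 3,
$$
\varphi_z^{*2}\le Ch^{-1}\int_{|y'-y|\le Ch}\chi^2(y')\,dy'\qquad\text{whenever }\operatorname{dist}(y,I_z)\le2h .
$$
If $\varphi_z^*\ne0$ and $R\in I_z^+$, then $\operatorname{dist}(\zeta,I_z)\le2h$. Take $y=\zeta$ and use the local boundedness of $G_2$. After including the factors, we get $\sum_z\varphi_z^{*2}\pi_z\le CV$.

Since $nVh^\nu\ge n^{5\eta}$, (F3) and the Cauchy–Schwarz inequality now give
$$
\sum_z\varphi_z^{*2}\hat\pi_z\le C(V+h^{-\nu}\ell/n)\le CV,\qquad
\sum_z\varphi_z^*\sqrt{\hat\pi_z}\le C\sqrt{h^{-\nu}V}\le CVn^{1/2-2\eta}.
$$
Expand $\varphi^{(l)}(R)$ about $\zeta$ through $k$ further derivatives, and apply (A.8) to each term. Together with (A.2), this gives
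$$
\hat M_{il}\varphi=h^lE\{\zeta^i\varphi^{(l)}(\zeta)\}+O(h_3V+n^{-2}+\ell h_2V).
$$
The error term is $o(V)$. After division by a large constant, the $\varphi_l$ therefore satisfy (2.1) strictly, and their empirical matrix has smallest singular value at least $cV>V/\ell$. Strictness allows us to pass to the countable dense set. Recalibration succeeds by the proof of Lemma A.1.

For the location score, apply the same bounds to the unmultiplied function of order one for $J_1$, with $V\asymp h^{\gamma_1}$. $\Box$

**Proof of Theorem 3.1.** The truncation in Step 0 changes the conditional mean by $O(h_7)$. By (F1) and the restriction on $\eta$, w.h.p. $\|\hat m-m\|_\infty\le Ch_7$. For $\psi(y)=\min(|y|,n^{7\eta})$, it follows that
$$
E\{\psi(R)\mid X=x\}=e^{t(x)}E|\varepsilon|+O(h_7). \tag{A.9}
$$
By (F2), the sampling errors of the cube averages in Step 0 are also $O(h_7)$. These statements hold under the alternatives as well.

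Under $H_0$, some $\theta\in\Theta_n$ has $\delta\le Ch_{N+5}/n$. By (A.9), Step 0 does not reject it. Its initial pair is $1$-accurate, so by (U) its pair is $j$-accurate at every step $j$ that is reached.

By Lemma A.1(iii), the conditional mean of each scale score then has oscillation $O(\sqrt{V\ell/n})$. Hence (F2) gives
$$
S(\psi,w)\le C\sqrt{V\ell/(nw)}<\ell\sqrt{V/(nw)}.
$$
W.h.p. this $\theta$ is never rejected. $\Box$

**Proof of Theorem 3.2.** *The departure is visible on two cubes.* We first show that, for every $\theta$, the function $t=\log(\sigma/\sigma_\theta)$ has $\delta=\operatorname{osc}t\ge c\delta_n$, and that there are dyadic cubes $Q,Q'$ of equal volume $w$ with
$$
w\ge c\delta^\lambda,\qquad\inf_Qt-\sup_{Q'}t\ge\delta/2. \tag{A.10}
$$

Under $H_{1n}^\beta$, take cubes of side comparable to $c\delta^{1/\beta}$ that contain a maximizer and a minimizer of $t$. For $\beta\le1$, use the Hölder condition. For $\beta>1$, use the interpolation inequality $\|\nabla t\|_\infty\le C\delta^{1-1/\beta}$.

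Under $H_{1n}$, we have $\delta\ge c(\|\theta-\theta_0\|+\delta_n)$. Near $\theta_0$ this follows from differentiability and linear independence. Away from $\theta_0$ it follows from compactness and identifiability. The functions $t/(\|\theta-\theta_0\|+\delta_n)$ form a relatively compact subset of $C([0,1]^p)$, by differentiability at $\theta_0$ and continuity elsewhere. They are therefore equicontinuous, and (A.10) holds with a constant $w$.

*The usable resolutions.* Let $K=12+6(\lambda+p/s)$ and $K'=1+K/\gamma_2$. Let $j^*$ be the largest $j$ with $nh_j^{\gamma_2+\kappa}\ge n^{K\eta}$. For small $\eta$ we have $1\le j^*\le N$. Set
$$
\rho=n^{-1/(\gamma_2+\kappa)},\qquad e_j=(h_j^{2-\gamma_2}/n)^{1/(2+\lambda)}.
$$
Then $r_n^{2+\lambda}=\rho^{2-\gamma_2}/n$ and $h_{j^*}\le\rho n^{K'\eta}$. Also $(e_j/h_j)^{2+\lambda}=1/(nh_j^{\gamma_2+\lambda})$. Hence
$$
e_j\le h_{j+6}\quad(j\le j^*),\qquad e_{j^*}\le r_nn^{K'\eta}. \tag{A.11}
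$$
For $j\le j^*$, the definition of $\kappa$ gives $nh_j^{\gamma_2+\nu}\ge n^{5\eta}$ and $nh_j^{\gamma_1}h_{j+5}^{p/s}\ge n^{10\eta}$. By Lemma A.2, at a $j$-accurate pair a scale score exists with $V\asymp h_j^{\gamma_2}$, and Step $j$(b) performs its update.

*Rejection.* Take $A=K'+2$ and fix $\theta\in\Theta_n$.

Assumption 3 implies $E|\varepsilon|\ge c$. Indeed, by part (b) with $h=1/(4L)$, the $h$-neighbourhood of each $J_i$ has probability at least $c$. One of these two sets is at distance at least $h$ from zero.

If $\delta>h_5$, then $w\ge n^{29\eta-1}$ for small $\eta$. By (A.9) and (A.10), the statistic in Step 0 is at least $c\delta-Ch_7>h_6$, so $\theta$ is rejected.

Otherwise, let $j$ be the largest index not exceeding $j^*$ with $\delta\le h_{j+4}$. By (U), the procedure reaches Step $j$ with a $j$-accurate pair, unless it has already rejected $\theta$.

By (A.11), $\delta\ge e_jn^\eta$. For $j<j^*$ this follows from $\delta>h_{j+5}$, and for $j=j^*$ from $\delta\ge c\delta_n$. With $V\asymp h_j^{\gamma_2}$, we obtain
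$$
nVw\delta^2/h_j^2\ge c(\delta/e_j)^{2+\lambda}\ge cn^{2\eta}.
$$
In particular $w\ge\ell/(nV)$. Lemma A.1(iii), (F2) and (A.10) give
$$
S(\psi,w)\ge\frac{V\delta}{3\ell h_j}-C\sqrt{\frac{V\ell}{nw}}>\ell\sqrt{\frac V{nw}} .
$$
So $\theta$ is rejected w.h.p. A union bound over $\Theta_n$ finishes the proof. $\Box$

**Proof of Theorem 3.3.** Replace $s$ by $\min(s,\beta)$. This leaves $\kappa$ unchanged and ensures $\|\sigma\|_s\le C$. Take $\eta$ small, and keep the notation of the preceding proof. We rescale each estimate of $\sigma$ to have supremum one. If an operation fails, we return $\hat\sigma=1$.

Start with $\hat m$ from Step 0. Let $\hat\sigma$ be the fit of order $s$ and precision $h_7$ to $\min\{|Y-\hat m(X)|,n^{7\eta}\}$. By (F1), before rescaling it is within $Ch_7$ of $\sigma E|\varepsilon|$. The pair is therefore $1$-accurate.

At a $j$-accurate pair with $j\le j^*$, take the scale score of Lemma A.2. Define a *scale update* by replacing $\log\hat\sigma$ with the fit of order $\beta$ and precision $e_j$ to
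$$
\log\hat\sigma(X)+(\ell h_j/V)\psi(R).
$$
Note that $nVe_j^\lambda\asymp(h_j/e_j)^2\ge n^{12\eta}$. By Lemma A.1(iii), the conditional mean of this variable is
$$
\log\sigma+\text{const}+O\{\ell^2(h_2\delta+e_j)\}.
$$
Apply (F1) with $H=C\ell h_j/V$. The new distance $\delta'$ satisfies
$$
\delta'\le C\ell^2(h_2\delta+e_j). \tag{A.12}
$$
By (A.11), $\delta'\le h_{j+5}$, and the pair remains $j$-accurate.

For each $j<j^*$, perform one scale update and then Step $j$(b). By (U), this leads to a $j^*$-accurate pair. Now perform $N$ scale updates at $j=j^*$. Since $C\ell^2h_2\le h_1$, iteration of (A.12) gives, w.h.p.,
$$
D(\hat\sigma,\sigma)\le h_N+C\ell^2e_{j^*}\le r_nn^{A\eta}.
$$
Here we used $h_N\le n^{-1/\gamma_2}\le r_n$, which holds for $\eta\le\gamma_2$. Choose $\eta\le a/A$. $\Box$

**Proof of Theorem 3.4.** *Reduction.* Fix $\theta_0$ and divide the responses by $\sigma_{\theta_0}(X)$. It suffices to prove the following claim, since multiplying back changes the Hölder norm of the mean by a bounded factor.

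> Let $\delta=o(r_n/\sqrt{\log n})$. Suppose that $\|t\|_\infty\le\delta$ and $w:=P\{t(X)\ne0\}\le C\delta^\lambda$. Then there are priors on admissible means and error laws under which the laws of the data for $\sigma=1$ and for $\sigma=e^t$ have total variation distance $o(1)$.

For $H_{1n}$, take $t=\delta_nv$.

For $H_{1n}^\beta$, put $\delta=12\delta_n$. Choose of order $\delta^{-\lambda}$ disjoint smooth bumps of height $\delta$ and width $\delta^{1/\beta}$. Consider all sums of $N_0$ distinct bumps, where $N_0>d/\lambda$ is fixed. These sums have bounded $\beta$-norm, any two differ by at least $\delta$ in oscillation, and their number is of order $\delta^{-\lambda N_0}$.

The family $\mathcal M$ is covered by $O(\delta^{-d})$ balls of $D$-radius $\delta/8$. Hence some sum $t$ satisfies $D(\sigma_{\theta_0}e^t,\mathcal M)\ge\delta/4=3\delta_n$. The claim then gives (1). It also gives (2), because an estimator with error at most $\delta_n$ would distinguish the two hypotheses.

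*Labelled errors.* We use errors of the form $\varepsilon=T+\Omega W$. A random label specifies a bounded centre $T$, a width $\Omega\in(0,1]$, and the conditional density of $W$. This density is supported in $[-C,C]$ and has a $C$-Lipschitz square root. We require
$$
P(\Omega\le\omega)\le C\omega^{\gamma_1},\qquad P(\Omega\le\omega,\ T\ne0)\le C\omega^{\gamma_2}. \tag{A.13}
$$
Let $\mathsf H$ denote Hellinger distance. Given the label, for $|b|\le1$,
$$
\mathsf H^2(\Omega W,\ \Delta+e^b\Omega W)\le C\{b^2+\min(1,\Delta^2/\Omega^2)\}. \tag{A.14}
$$

Let $W_0$ have a density that is supported in $[1,2]$, is positive on $(1,2)$, and has a Lipschitz square root. Define $F_0$ as an equal mixture of two branches, each built from independent variables.

- In the first branch, $\varepsilon=\xi\Omega W_0$ and $P(\Omega\le\omega)=\omega^{\gamma_1}$. The factor $\xi$ equals $1$ or $-1/2$, with probabilities $1/3$ and $2/3$.
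- In the second branch, $\varepsilon=\pm(3+\Omega W_0)$ with a fair sign, and $P(\Omega\le\omega)=\omega^{\gamma_2}$.

Let $\rho=n^{-1/(\gamma_2+\kappa)}$ and $M=\lfloor\rho^{-\nu}\rfloor$. Let $U=(U_a)$ consist of independent copies of $W_0$. Define $F_U$ by modifying the second branch on $\{\Omega\le\rho\}$: choose $a$ uniformly from $\{1,\dots,M\}$, and replace $3$ by the *site*
$$
x_a=6+\rho(5a+U_a).
$$
Randomly placed singularities are also used by Compton and Valiant (2025).

All these laws are centred and satisfy (A.13). We check Assumption 3 with $J_1=[-1/2,1/2]$ and $J_2=[5/2,13]$. Part (a) follows from convexity of $\mathsf H^2$ and (A.14). Indeed, a branch of index $\gamma$ has $E\min(1,h^2/\Omega^2)\le Ch^\gamma$, and the first branch is supported away from $J_2$.

For part (b) on $J_1$, the density near zero is $c_\pm|y|^{\gamma_1-1}$ on the two sides, with $c_+\ne c_-$. By scaling, $S=[-h,0]$ works.

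On $J_2$ we choose $S$ where $f$ vanishes, so that the integral equals $\int_Sf(y+h)\,dy$. For $F_0$, take $S=[3-h,3]$. For $F_U$ with $h\le\rho$, take $S=\bigcup_a[x_a-h,x_a]$, and note that $M\le h^{-\nu}$. In both cases the integral is at least $ch^{\gamma_2}$. For $F_U$ with $h>\rho$, take $S=[3+\rho-h,3+\rho]$. The integral is then at least
$$
cP(W_0\le3/2)\{(\rho+h/3)^{\gamma_2}-\rho^{\gamma_2}\}\ge ch^{\gamma_2},
$$
because $\gamma_2\ge1$.

We now reveal the covariates and labels, which have the same law under both hypotheses. For $F_U$, a label reveals the site index but not $U$. Call observation $i$ *moved* if $t(X_i)\ne0$ and $T_i\ne0$.

*Case 1: $\kappa=\lambda$.* Use $m=0$ and the law $F_0$. By (A.13) and (A.14), the expected conditional squared Hellinger distance is at most
$$
Cnw\delta^{\gamma_2}\le C(\delta/r_n)^{\gamma_2+\lambda}\to0 .
$$

In the other two cases we define a symmetric relation of *neighbours* between distinct observations. A moved observation is *active* if $\Omega_i\le\rho$. An active observation is a *leader* if its width is strictly smaller than that of each of its neighbours. No two leaders are neighbours. We change variables from $U$ to $U'$ so as to absorb the displacement of each leader exactly.

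*Case 2: $\kappa=p/s+\gamma_1-\gamma_2$.* Use the law $F_0$, put $b=\rho^{1/s}$, and take
$$
m_U(x)=\rho\sum_{a\in\mathbb Z^p}U_a\phi(x/b-a).
$$
Here $\phi\ge0$ is smooth, is supported in $[-1,1]^p$, and satisfies $\sum_a\phi(\cdot-a)=1$. Then $\|m_U\|_s\le C$.

Observations are neighbours if $\|X_i-X_{i'}\|_\infty\le2b$. For each leader $i$ and each $a$ with $\phi(X_i/b-a)>0$, set
$$
U_a'=U_a+(e^{t(X_i)}-1)T_i/\rho .
$$
Leave the other coordinates unchanged.

*Case 3: $\kappa=\nu$.* Use $m=0$ and the law $F_U$. Observations are neighbours if they are assigned to the same site. If site $a$ has a leader $i$, define $U_a'$ by
$$
6+\rho(5a+U_a')=e^{t(X_i)}x_a .
$$
Leave the other coordinates unchanged.

*The cost of the change of variables.* In both cases each coordinate is changed at most once, and each leader changes boundedly many coordinates. By (A.14), $\mathsf H^2(U,U')$ is at most $C\delta^2/\rho^2$ times the number of leaders.

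Let $c_i(U)=m(X_i)+T_i$ be the centre of observation $i$ under the null hypothesis. Under the alternative,
$$
Y_i=c_i(U')+\Delta_i+e^{t(X_i)}\Omega_iW_i,\qquad|\Delta_i|\le C\delta .
$$
By construction $\Delta_i=0$ for each leader. Also $\Delta_i=0$ for each observation that is neither moved nor a neighbour of a leader.

Given the covariates and labels, compare $(U,Y)$ under the null with $(U',Y)$ under the alternative. The triangle inequality and (A.14) bound their squared Hellinger distance by a constant times
$$
\delta^2\#\{i:t(X_i)\ne0\}
+\sum_{i\text{ moved}}\frac{\delta^2}{\max(\Omega_i,\rho)^2}
+\sum_{i\text{ active}}\ \sum_{i'\text{ neighbour of }i}\min\Big\{1,\frac{\delta^2}{\max(\Omega_i,\Omega_{i'})^2}\Big\}. \tag{A.15}
$$
The first term pays for the changes of width. The second pays for the change of $U$ and for the moved observations that are not active. The third pays for the remaining shifts: a neighbour of a leader is wider than that leader, and an active observation that is not a leader has a neighbour no wider than itself.

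By (A.13), the first two terms have expectation at most $Cnw\delta^2\rho^{\gamma_2-2}$.

An active observation has on average at most $C(\omega/\rho)^{\gamma_1}$ neighbours of width at most $\omega$. In Case 2 this follows from $nb^p\rho^{\gamma_1}=1$. In Case 3 it follows from $n\rho^{\gamma_2}/M\le2$ and $\gamma_1\le\gamma_2$. Thus the expected number of pairs in (A.15) with both widths at most $\omega$ is bounded by
$$
Cnw\min(\omega,\rho)^{\gamma_2}(\omega/\rho)^{\gamma_1}\le Cnw\rho^{\gamma_2}(\omega/\rho)^2 .
$$
For $\omega\le\rho$ this uses $\gamma_1+\gamma_2\ge2$, and for $\omega>\rho$ it uses $\gamma_1<2$.

Sum over dyadic values of $\omega$ between $\delta$ and $1$. The expectation of (A.15) is at most
$$
Cnw\delta^2\rho^{\gamma_2-2}\log(1/\delta)\le C(\delta/r_n)^{2+\lambda}\log(1/\delta)\to0 .
$$
Discarding $U$, $U'$ and the labels cannot increase the distance. This proves the claim, and hence (1) and (2).

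*Known laws of beta type.* Choose a smooth, compactly supported $\vartheta$ with $\sum_{a\in\mathbb Z}\vartheta^2(\cdot-a)=1$. Split $f$ into the pieces
$$
f(y)\,\vartheta^2\Big(\log_2\frac{y-y_1}{y_2-y}-a\Big),\qquad a\in\mathbb Z .
$$
Give piece $a$ the width $\Omega=2^{-|a|}$, and the centre $y_1$ if $a<0$ or $y_2$ if $a\ge0$. Its mass is of order $\Omega^{\gamma_1}$ or $\Omega^{\gamma_2}$, respectively. After normalization and rescaling, the pieces have uniformly bounded supports and uniformly Lipschitz square roots.

Convexity gives Assumption 3(a) near each endpoint, as before. The sets $[y_i-h,y_i]$ give Assumption 3(b) with $\nu=0$.

If $\gamma_1=\gamma_2$, then (A.13) holds, and Cases 1 and 2 apply with this law in place of $F_0$. If $\gamma_1<\gamma_2$, apply them to $\varepsilon-y_1$, which satisfies (A.13), and add $y_1$ to all responses. This adds $y_1(1-e^t)$ to the mean under the alternative. Under the conditions of part (3), that function has bounded $s$-norm. Case 3 is not needed when $\nu=0$, so (3) follows. $\Box$
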